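\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\eps}{\epsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Unimodality in variational data assimilation]{When is variational data assimilation unimodal? A classification for scalar parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the 4D-Var cost functional for $y_t+f(y)_x=y_{xx}+r(y)$ when the state is observed accurately at $N$ times, with arbitrary positive spatial weights. No restriction is placed on the length of the window, the prior variance, or the error in the prior mean. We prove that the functional is always unimodal in the small-noise limit if and only if $N\le2$, or the equation is linear, or it is Burgers' equation with constant forcing. For every other equation, three observation times can produce a spurious local minimum, even with exact data. The global minimizer is unique for small noise in all cases. For Lipschitz reaction-diffusion equations and $N\le2$, gradient flow converges to it from every initial guess.
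\end{abstract}

\maketitle

\section{Introduction}
Variational data assimilation recovers the initial state of an evolution equation by fitting a trajectory to later observations. We consider the equation
\begin{align}
y_t+f(y)_x=y_{xx}+r(y),\qquad y(0,t)=y(1,t)=0,\qquad y(\cdot,0)=u,
\label{evol}
\end{align}
with $u\in V=H^1_0(0,1)$. Given observations $z_i$ of the state at times $0<t_1<\dots<t_N=T$, the 4D-Var estimate minimizes
\begin{align}
J_\eps(u)=\frac1{2\eps^2}\sum_{i=1}^N\int_0^1\rho_i\,\big(y(t_i)-z_i\big)^2dx+\frac1{2\sigma^2}\|u-u_0\|_V^2 .
\label{cost}
\end{align}
Here $\eps$ is the noise level and the weight $\rho_i(x)>0$ is the relative precision of the observations. The last term comes from a Gaussian prior with mean $u_0$, and the minimizers are interpreted as posterior modes \cite{S10}.

The minimization is carried out by local methods, so one needs to know whether there are critical points other than the global minimizer. Numerical work on chaotic systems shows secondary minima appearing as the window grows \cite{PVT96}. For a discretized Burgers equation, several minima were seen without the prior term and only one with it \cite{AAR10}.

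The known uniqueness theorems apply when the prior term dominates the nonlinearity. White \cite{W93} treated Burgers' equation on short windows. Cox \cite{C13}, whose paper is our starting point, treated (\ref{evol}) when $T$ or $\sigma$ is small, with thresholds that deteriorate as the observations become more precise. See also \cite{C12} for Burgers' equation with continuous observations on long windows. In the other direction, \cite{C13} constructs critical points of large Morse index, and \cite{CH22,P23} construct nonlinear tracking problems with several minimizers. The data in these examples are chosen freely and need not be close to a trajectory.

For data that do come from a trajectory, there are now theorems on posterior consistency \cite{NT23} and Gaussian approximation \cite{KN25,N24}. These describe the posterior where its mass is concentrated, and do not exclude local minima elsewhere. Computational guarantees based on local log-concavity \cite{CN26,NW20} accordingly need a good initial guess, while convexification \cite{KY19} replaces the functional by a different one.

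In this paper we settle the question for (\ref{cost}) in the regime of accurate data, where the observational term dominates and the window is arbitrary. The answer depends on the number of observation times, and it singles out Burgers' equation among all nonlinear equations of the form (\ref{evol}).

\subsection{Some notation and conventions}
We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and pairing of $L^2(0,1)$, put $\|u\|_V=\|u_x\|$, and let $\|\cdot\|_{-1}$ be the dual norm on $H^{-1}$. The Dirichlet eigenfunctions and eigenvalues are $e_j=\sqrt2\sin j\pi x$ and $\lambda_j=j^2\pi^2$. We set $\cB_K=\{u:\|u-u_0\|_V\le K\}$. The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{Statement of results}
We assume that $f$ and $r$ are smooth and that
\[
\int_0^\infty\frac{dy}{1+\max\{r(y),0\}}=\int_{-\infty}^0\frac{dy}{1+\max\{-r(y),0\}}=\infty,
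\]
which rules out blow-up. An \emph{experiment} consists of the times $t_i$, strictly positive weights $\rho_i\in C^\infty[0,1]$, a prior $(u_0,\sigma)$ with $u_0\in V$ and $\sigma>0$, a constant $D\ge0$, and a true initial state $u^\dagger\in V$ with trajectory $y^\dagger$. Data are \emph{admissible} if
\[
\|z_i-y^\dagger(t_i)\|\le D\eps,\qquad 1\le i\le N .
\]
The experiment is \emph{unimodal} if for every sufficiently large $K$ there is $\eps_K>0$ such that $J_\eps$ has exactly one critical point in $\cB_K$, for all $\eps<\eps_K$ and all admissible data. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $f$, $r$ and $N$. Every experiment with $N$ observation times is unimodal if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $N\le2$;
\item[(b)] $f''\equiv0$ and $r''\equiv0$, so that the equation is linear;
\item[(c)] $f'''\equiv0$ and $r'\equiv0$, so that it is Burgers' equation with constant forcing.
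\end{enumerate}
\end{theorem}

Case (a) comes from Sturm's theorem on sign changes and case (c) from the Cole--Hopf transformation. In both we use the next result, which holds without any of these hypotheses.

\begin{theorem}\label{thm:map}
In every experiment, $J_\eps$ has a unique global minimizer in $V$ for all sufficiently small $\eps$ and all admissible data. It is nondegenerate, stays bounded in $V$, and converges uniformly to $u^\dagger$ as $\eps\to0$.
\end{theorem}

No source condition is imposed on $u^\dagger-u_0$, although the inverse problem is exponentially ill-posed. For Lipschitz reaction terms the restriction to balls in Theorem \ref{thm:main} can also be removed.

\begin{theorem}\label{thm:global}
Suppose that $f=0$, $r'$ is bounded and $N\le2$. In every experiment, for all sufficiently small $\eps$ and all admissible data, $J_\eps$ has exactly one critical point in $V$. The $V$-gradient flow converges to it from every starting point.
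\end{theorem}

The necessity in Theorem \ref{thm:main} follows from a more precise statement. For a solution $y$ of (\ref{evol}), define
\begin{align}
\gamma=\begin{cases}
-r''(y)-f'''(y)\,y_x&\text{if $r''\not\equiv0$ or $f'''\not\equiv0$ (Case I),}\\
r'(y)f''(y)f'(y)&\text{if $r''\equiv f'''\equiv0$ (Case II).}
\end{cases}
\label{gamma}
\end{align}

\begin{theorem}\label{thm:non}
Let $y$ be a solution that is smooth up to $t=0$, with initial value $u$, and let $\tau>0$ satisfy $\gamma(\cdot,2\tau)\not\equiv0$. Let $N\ge3$ and $t_i=i\tau$. Then there exist $u^\dagger\ne u$ and smooth positive weights with the following property. For any $u_0$, $\sigma$ and $D$, all sufficiently small $\eps$ and all admissible data, $J_\eps$ has a local minimizer that is not global. These local minimizers stay bounded in $V$ and converge uniformly to $u$ as $\eps\to0$.
\end{theorem}

Thus a third set of exact observations can destroy unimodality. So can an arbitrarily small linear damping term in Burgers' equation.

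We note the scope of these statements. The noise is bounded in $L^2$, and the thresholds on $\eps$ in Theorems \ref{thm:main} and \ref{thm:global} come from compactness. In Theorem \ref{thm:non} the weights are far from constant and $u^\dagger$ is close to $u$. We do not decide which equations have spurious minima with constant weights.

\section{The variational framework}
Let $y$ be the trajectory of $u$, and put $a=r'(y)$ and $b=f'(y)$. The linearized equation is
\[
\cL\eta:=\eta_t-\eta_{xx}+(b\eta)_x-a\eta=0
\]
with Dirichlet conditions, and $U(t,s)$ denotes its propagator. If $y+w$ is another solution of (\ref{evol}), Taylor's formula gives
\begin{align}
\cL w=F(w):=\tilde Aw^2-(\tilde Bw^2)_x,
\label{F}
\end{align}
where $\tilde A=\int_0^1(1-s)r''(y+sw)\,ds$ and $\tilde B=\int_0^1(1-s)f''(y+sw)\,ds$. The difference $w$ also solves the homogeneous equation
\begin{align}
w_t-w_{xx}+(\bar bw)_x-\bar aw=0,
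\label{diff}
\end{align}
where $\bar a=\int_0^1r'(y+sw)\,ds$ and $\bar b=\int_0^1f'(y+sw)\,ds$.

The \emph{adjoint solution with sources} $\mu_i$, which may be functions or measures, is $p(t)=\sum_{t_i>t}U(t_i,t)^*\mu_i$. Thus $p(t_i^-)=p(t_i)+\mu_i$. For $w$ vanishing at $x=0,1$, Duhamel's formula gives
\begin{align}
\sum_{t_i>s}\ip{\mu_i}{w(t_i)}=\ip{p(s)}{w(s)}+\int_s^T\ip p{\cL w}\,dt .
\label{duh}
\end{align}
Expanding the squares in (\ref{cost}) and using (\ref{duh}) with $s=0$, we obtain the following. Its first part is the Euler--Lagrange equation of \cite{C13}, up to a sign convention.

\begin{prop}\label{prop:EL}
Let $p$ have sources $\mu_i=\eps^{-2}\rho_i(y(t_i)-z_i)$. Then $u$ is a critical point of $J_\eps$ if and only if
\begin{align}
\ip{p(0)}v+\sigma^{-2}\ip{u-u_0}v_V=0\qquad\text{for all }v\in V.
\label{EL}
\end{align}
In that case, for every $\tilde u\in V$, with trajectory $y+w$,
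\begin{align}
J_\eps(\tilde u)-J_\eps(u)=\frac1{2\eps^2}\sum_i\int_0^1\rho_iw(t_i)^2dx+\frac{\|w(0)\|_V^2}{2\sigma^2}+\int_0^T\ip p{F(w)}\,dt .
\label{expand}
\end{align}
\end{prop}

The limit of $\eps^2J_\eps$ as $\eps\to0$ is the exact misfit
\[
\Phi(u)=\frac12\sum_{i=1}^N\int_0^1\rho_i\big(y(t_i)-y^\dagger(t_i)\big)^2dx .
\]

\section{Analytic preliminaries}
We use the standard theory of (\ref{evol}); see \cite{C13,H81}. Solutions are global, depend smoothly on $u\in V$, and are smooth on $[0,1]\times(0,\infty)$. By comparison with ordinary differential equations and an energy estimate, trajectories starting in $\cB_K$ are bounded in
\begin{align}
L^\infty(0,T;V)\cap L^2(0,T;H^2)\cap H^1(0,T;L^2).
\label{reg}
\end{align}
If initial values converge weakly in $V$, then the trajectories converge uniformly, and the propagators converge as operators on $L^2$. In particular $J_\eps$ is weakly lower semicontinuous and has a minimizer. Constants in this section may depend on $K$.

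The second part of the next lemma is the logarithmic convexity estimate of Agmon and Nirenberg \cite{AN67}. We include the proof because the exact exponents matter.

\begin{lemma}\label{lem:lin}
Let $w$ solve $\cL w=0$ or (\ref{diff}), with coefficients coming from trajectories that start in $\cB_K$. Let $(X,X')$ be one of $(H^{-1},L^2)$, $(L^2,V)$, $(V,H^2)$. For $0\le s<t\le T$ and $0\le\theta\le1$,
\begin{gather}
\|w(t)\|_X+(t-s)^{1/2}\|w(t)\|_{X'}\le C\|w(s)\|_X,\label{smooth}\\
\|w(\theta t)\|_X\le C\|w(0)\|_X^{1-\theta}\|w(t)\|_X^\theta.\label{logconv}
\end{gather}
The same holds for the adjoint equation with time reversed. In particular, both equations have backward uniqueness.
\end{lemma}

\begin{proof}
We treat $\cL$, the other equation being identical. The substitution $w=g\zeta$, with $g=\exp(\frac12\int_0^xb)$, gives
\begin{align}
\zeta_t=\zeta_{xx}+q\zeta,\qquad q=a-\tfrac12b_x-\tfrac14b^2-\tfrac12\int_0^xb_t .
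\label{gauge}
\end{align}
If $p$ solves the adjoint equation, then $gp$ solves the backward equation with the same $q$. By (\ref{reg}), $g^{\pm1}$ are bounded in $L^\infty(0,T;H^2)$ and $q$ is bounded in $L^2(0,T;H^1)$. Hence $\|q\zeta\|_X\le\ell_0(t)\|\zeta\|_X$, with $\ell_0$ bounded in $L^2(0,T)$.

Gronwall's inequality bounds $\|\zeta(t)\|_X$. The Duhamel integral for the heat equation maps $L^2(s,t;X)$ boundedly into $X'$, and (\ref{smooth}) follows.

The Dirichlet operator $\mathcal A=-\partial_x^2$ is self-adjoint on $X$. While $\zeta\ne0$, the quotient $\Lambda=\ip{\mathcal A\zeta}\zeta_X/\|\zeta\|_X^2$ satisfies
\[
\Lambda'=\frac{-2\|(\mathcal A-\Lambda)\zeta\|_X^2+2\ip{(\mathcal A-\Lambda)\zeta}{q\zeta}_X}{\|\zeta\|_X^2}\le\frac{\ell_0^2}2,
\qquad\big|(\log\|\zeta\|_X)'+\Lambda\big|\le\ell_0 .
\]
So $\log\|\zeta\|_X$ differs from a convex function by a bounded amount. It therefore cannot reach $-\infty$ in finite time, and (\ref{logconv}) follows.
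\end{proof}

From now on we write $\theta(t)=\min\{t/t_1,1\}$.

\begin{lemma}\label{lem:F}
Let $y$ and $y+w$ be trajectories starting in $\cB_K$. Suppose that $\|w(0)\|_V\le E$ and $\|w(t_1)\|\le\nu E$, where $0<\nu\le1$. Then
\[
\|F(w)(t)\|_V\le\ell(t)\,E^2\nu^{4\theta(t)/3},\qquad\text{where }\|\ell\|_{L^{3/2}(0,T)}\le C .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lin}, $\|w(t_1)\|_V\le C\|w(0.9t_1)\|\le CE\nu^{0.9}$. Applying the lemma with $X=V$ gives
\[
\|w(t)\|_V\le CE\nu^{0.9\theta(t)},\qquad
\|w(t)\|_{H^2}\le Ct^{-1/2}\|w(t/2)\|_V\le Ct^{-1/2}E\nu^{0.45\theta(t)} .
\]
The function $F(w)$ vanishes at $x=0,1$, and the product rule gives
\[
\|F(w)\|_V\le C\|w\|_V\|w\|_{H^2}+C\|\tilde B\|_{H^2}\|w\|_V^2 .
\]
Since $1.35\ge4/3$, we can take $\ell=C(t^{-1/2}+\|\tilde B\|_{H^2})$, which is bounded in $L^{3/2}$ by (\ref{reg}).
\end{proof}

The last lemma is a form of the classical principle that a variation-diminishing operator has no negative eigenvalue \cite{GK02}.

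\begin{lemma}\label{lem:sturm}
Let $w$ and $P$ be continuous on $[0,1]\times[t_1,t_2]$, vanish at $x=0,1$, and solve
\[
w_t=w_{xx}+b_1w_x+c_1w,\qquad-P_t=P_{xx}+b_2P_x+c_2P,
\]
with $b_1,b_2$ smooth and $c_1,c_2$ bounded. If $P(t_2)=\rho_2w(t_2)$ and $P(t_1)=-\rho_1w(t_1)$, then $w\equiv0$.
\end{lemma}

\begin{proof}
Let $\Sigma(\varphi)$ be the set of finite alternating sequences of signs that a function $\varphi$ takes at increasing points of $(0,1)$. We recall why $\Sigma(w(t_2))\subset\Sigma(w(t_1))$; compare \cite{M82}. By the maximum principle, every component of $\{w\ne0\}$ meets the line $t=t_1$. Points realizing a sequence at time $t_2$ can thus be joined to that line by paths on which $w$ has constant sign. Consecutive paths are disjoint, so their other ends appear in the same order.

Applying this to $P$ as well, we find
\[
\Sigma(-w(t_1))=\Sigma(P(t_1))\subset\Sigma(P(t_2))=\Sigma(w(t_2))\subset\Sigma(w(t_1)).
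\]
By Angenent's theorem \cite{A88}, $w(t_2)$ either vanishes identically or has finitely many zeros. So $\Sigma(w(t_2))$ is finite, and hence so is $\Sigma(\pm w(t_1))$.

If $w(t_1)\ne0$, it therefore realizes both a longest alternating sequence and the negative of that sequence. Placing the smaller of the two starting points in front of the other list of points produces a longer sequence, which is impossible.
\end{proof}

\section{The uniqueness theorems}
We first show that a critical point which fits the first observation reasonably well must be the minimizer. The tolerance does not shrink with $\eps$.

\begin{prop}\label{prop:basin}
Suppose $u^\dagger\in\cB_K$. There are $d_0,\eps_0>0$ with the following property. If $\eps<\eps_0$, the data are admissible, and $u\in\cB_K$ is a critical point of $J_\eps$ with $\|y(t_1)-y^\dagger(t_1)\|\le d_0$, then
\[
J_\eps(\tilde u)\ge J_\eps(u)+\frac1{4\sigma^2}\|\tilde u-u\|_V^2\qquad\text{for all }\tilde u\in\cB_K .
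\]
\end{prop}

\begin{proof}
Let $\nu=\max\{\eps,\|y(t_1)-y^\dagger(t_1)\|\}\le1$, and let $p$ be as in Proposition \ref{prop:EL}. Then $\|p(t)\|\le C\nu/\eps^2$ by (\ref{smooth}), and $\|p(0)\|_{-1}\le K/\sigma^2$ by (\ref{EL}). Logarithmic convexity on $[0,t_1)$ gives
\begin{align}
\|p(t)\|_{-1}\le C(\nu/\eps^2)^{\theta(t)}.
\label{pint}
\end{align}

Apply (\ref{expand}) with $\tilde u=u^\dagger$. The left side is at most $J_\eps(u^\dagger)\le C$. By (\ref{pint}) and Lemma \ref{lem:F} with $E=2K+1$, the time integral has absolute value at most $C(1+\nu^{7/3}/\eps^2)$. Hence $\nu^2\le C(\eps^2+\nu^{7/3})$. If $d_0$ and $\eps_0$ are small this forces $\nu\le C\eps$, so that $\|p(t)\|_{-1}\le C\eps^{-\theta(t)}$.

Now let $\tilde u\in\cB_K$ be arbitrary, and set $E^2=\|w(0)\|_V^2+\eps^{-2}\|w(t_1)\|^2$. Lemma \ref{lem:F}, with $\eps$ in place of $\nu$, and H\"older's inequality give
\[
\Big|\int_0^T\ip p{F(w)}\,dt\Big|\le CE^2\int_0^T\ell(t)\,\eps^{\theta(t)/3}dt\le\frac{CE^2}{|\log\eps|^{1/3}} .
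\]
For small $\eps$ this is at most half the sum of the other terms on the right of (\ref{expand}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:map}]
A global minimizer has $J_\eps(u)\le J_\eps(u^\dagger)\le C$. It therefore lies in a fixed ball and satisfies $\|y(t_1)-y^\dagger(t_1)\|\le C\eps$. Proposition \ref{prop:basin}, applied in a larger ball, gives uniqueness and nondegeneracy. Any weak limit as $\eps\to0$ has $y(t_1)=y^\dagger(t_1)$, so it equals $u^\dagger$ by backward uniqueness.
\end{proof}

\begin{prop}\label{prop:phi}
Under (a), (b) or (c), the only critical point of $\Phi$ is $u^\dagger$.
\end{prop}

\begin{proof}
Let $u$ be critical and put $w=y^\dagger-y$. Then
\begin{align}
\sum_i\ip{\rho_iw(t_i)}{\eta(t_i)}=0\qquad\text{whenever }\cL\eta=0,\ \eta(0)\in V.
\label{crit}
\end{align}
It suffices to show that $w(t_1)=0$.

(a) Let $P$ be the adjoint solution with sources $\rho_iw(t_i)$. By (\ref{crit}), $P(0)=0$, so $P(t_1^-)=0$ by backward uniqueness. For $N=1$ this is the claim. For $N=2$ it is the hypothesis of Lemma \ref{lem:sturm}.

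(b) Take $\eta=w$ in (\ref{crit}).

(c) We may assume that $B=f''$ is a nonzero constant. The function
\[
W(x,t)=\int_0^xw(x',t)\,dx'+\int_0^tw_x(0,s)\,ds
\]
satisfies $W_t=w_x-bw-\frac B2w^2$. As in the Cole--Hopf transformation \cite{H50}, $\phi=e^{-BW/2}$ then solves $\phi_t=\phi_{xx}-b\phi_x$. So $\eta=-\frac2B\phi_x=\phi w$ solves $\cL\eta=0$ with Dirichlet conditions. Now (\ref{crit}) reads $\sum_i\int\rho_i\phi(t_i)w(t_i)^2dx=0$, and $\phi>0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
Take $K$ so large that $\cB_K$ contains $u^\dagger$ and the global minimizers. Suppose there is a second critical point in $\cB_K$ along a sequence $\eps\to0$. By Proposition \ref{prop:basin} it has $\|y(t_1)-y^\dagger(t_1)\|>d_0$. A weak limit $u$ of these points is therefore different from $u^\dagger$. Multiplying (\ref{EL}) by $\eps^2$ and passing to the limit shows that $u$ is a critical point of $\Phi$. This contradicts Proposition \ref{prop:phi}.
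\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
For uniqueness it now suffices to show that the critical points stay bounded as $\eps\to0$. Suppose instead that, along a sequence of critical points,
\[
E^2:=\|u-u^\dagger\|_V^2+\eps^{-2}\|y(t_1)-y^\dagger(t_1)\|^2\to\infty .
\]
Put $w=(y-y^\dagger)/E$, and let $p$ be the adjoint solution of Proposition \ref{prop:EL} divided by $E$. Then $w_t=w_{xx}+\bar aw$, and $-p_t=p_{xx}+ap$ between observation times, with $a$ and $\bar a$ uniformly bounded. The sources of $\eps p$ are $\rho_iw(t_i)/\eps+o(1)$ in $L^2$, and $\|p(0)\|_{-1}\le C$ by (\ref{EL}).

\emph{Step 1.} Pass to a subsequence on which $a$ and $\bar a$ converge weak-$*$ and $w(t_1)/\eps$ converges weakly. By parabolic smoothing, $w(t)/\eps$ converges strongly for $t>t_1$, and $\eps p(t)$ converges strongly for each $t$. The limits $W$ and $P$ solve the limiting equations, and $P$ has sources $\rho_iW(t_i)$.

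We have $P(0)=0$. The proof of (\ref{logconv}) with $X=L^2$ applies to any bounded potential, so $\rho_1W(t_1)+P(t_1)=0$. In particular $W(t_1)$ is continuous and vanishes at $x=0,1$. Hence $W=0$, trivially if $N=1$ and by Lemma \ref{lem:sturm} if $N=2$. Thus $\eps p(t_1)\to0$ in $L^2$. Together with (\ref{EL}), this gives
\begin{equation}\label{ends}
\begin{aligned}
\ip{p(t_1^-)}{w(t_1)}&=\eps^{-2}\int_0^1\rho_1w(t_1)^2dx+o(1),\\
\ip{p(0)}{w(0)}&=-\sigma^{-2}\|w(0)\|_V^2+o(1).
\end{aligned}
\end{equation}

\emph{Step 2.} Define $\Lambda$ by $\Lambda^{-1/2}e^{-\Lambda t_1}=\eps$. On $[0,t_1]$ put
\[
\hat w=\Lambda^{1/2}e^{\Lambda t}w,\qquad\hat p=\Lambda^{-1/2}e^{-\Lambda t}p .
\]
Let $\lambda_n$ be the eigenvalue closest to $\Lambda$, so that $G=\min_{j\ne n}|\lambda_j-\Lambda|\to\infty$. We write $\perp$ for the component orthogonal to $e_n$.

We have $\|\hat w(t_1)\|\le1$, and the part of $\hat w(0)$ with $\lambda_j\ge\Lambda$ has norm at most $1$. Integrate these modes forward from $0$ and the others backward from $t_1$. Using Gronwall's inequality for the mode $n$, we obtain
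\[
\|\hat w^\perp(t)\|\le e^{-Gt}+e^{-G(t_1-t)}+\frac CG\sup\|\hat w\|,\qquad
|\ip{\hat w(t)}{e_n}|\le C+C\int_0^{t_1}\|\hat w^\perp\|\,dt .
\]
So $\hat w$ is bounded and $\int_0^{t_1}\|\hat w^\perp\|\,dt\to0$. The same holds for $\hat p$, because $\hat p(t_1^-)$ and the part of $\hat p(0)$ with $\lambda_j\le\Lambda$ are bounded in $L^2$.

With $\alpha(t)=\ip{(\bar a-a)e_n}{e_n}$, we have
\[
\Big|\frac d{dt}\ip pw-\alpha\ip pw\Big|=\big|\ip{\hat p}{(\bar a-a-\alpha)\hat w}\big|\le C\big(\|\hat p^\perp\|+\|\hat w^\perp\|\big).
\]
Therefore $\ip{p(t_1^-)}{w(t_1)}=e^{\int_0^{t_1}\alpha}\ip{p(0)}{w(0)}+o(1)$, with $\alpha$ bounded. This contradicts (\ref{ends}), since $\|w(0)\|_V^2+\eps^{-2}\|w(t_1)\|^2=1$.

Finally, $J_\eps$ is coercive, and its gradient is $\sigma^{-2}(u-u_0)$ plus a compact map. Gradient trajectories are therefore bounded, and precompact by variation of constants. By LaSalle's principle they converge to the unique critical point.
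\end{proof}

\section{The non-uniqueness theorem}
Let $y$ and $\tau$ be as in Theorem \ref{thm:non}. We will choose $w=y^\dagger-y$ to be a small wave of high frequency, and concentrate $\rho_2$ and $\rho_3$ near its zeros. Observations at these points are sensitive to the slowly varying response that the wave generates through the nonlinearity. This response is quadratic in the amplitude, with coefficient $\gamma$, and it separates $u$ from $u^\dagger$.

Set $m=2$ in Case I and $m=4$ in Case II of (\ref{gamma}). Write
\[
A=r''(y),\qquad B=f''(y),\qquad Q(\eta)=A\eta^2-(B\eta^2)_x,
\]
and $|\varphi|_j=\|\varphi\|_\infty+j^{-1}\|\varphi_x\|_\infty$. Constants are independent of the frequencies $j$ and $n$.

\subsection{A basis of solutions}
Multiply $g$ in (\ref{gauge}) by a positive function of $t$, chosen so that the new potential has $\int_0^1q\,dx=0$. Extend $q$ smoothly to $t\in\mathbb R$, keeping this property, so that it vanishes outside a compact interval $I\supset[0,T]$. For $k=j\pi$ let $\cM_j=\partial_t-\partial_x^2-k^2-q$. On $[0,T]$ we have $\cL(e^{-k^2t}g\varphi)=e^{-k^2t}g\,\cM_j\varphi$.

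The series
\begin{align}
\sqrt2\,\operatorname{Im}\Big(e^{\mathrm ikx}\sum_{l\ge0}(\mathrm ik)^{-l}\alpha_l(x,t)\Big),\qquad
\alpha_0=1,\quad2\partial_x\alpha_{l+1}=(\partial_t-\partial_x^2-q)\alpha_l,
\label{wkb}
\end{align}
formally solves $\cM_j\varphi=0$. Each real function $\alpha_l$, $l\ge1$, is determined up to a function of $t$. For even $l$ we choose it so that $(\partial_t-\partial_x^2-q)\alpha_l$ has mean zero in $x$; this already holds for $l=0$. For odd $l$ we can then arrange that $\alpha_l$ vanishes at $x=0,1$.

Every term of (\ref{wkb}) now satisfies the Dirichlet conditions, and each $\alpha_l$ is locally constant for $t\notin I$. Let $\hat\varphi_j$ be the sum over $l\le40$. Then $|\hat\varphi_j-e_j|_j\le C/j$, and $\cM_j\hat\varphi_j$ is $O(j^{-40})$ and vanishes for $t\notin I$.

\begin{lemma}\label{lem:inv}
For large $j$ and $H\in L^\infty(I;L^2)$, extended by zero, the Dirichlet problem $\cM_jR=H$ has a solution on $\mathbb R$ that is linear in $H$ and satisfies $\sup_t\|R\|_{C^1}\le Cj^2\sup_t\|H\|$.
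\end{lemma}

\begin{proof}
Let $\mathcal G$ solve the problem with $q=0$, by integrating the modes $l\ge j$ from $-\infty$ and the others from $+\infty$. Since $|\lambda_l-\lambda_j|\ge j$ for $l\ne j$, the operator $\mathcal G$ differs by $O(1/j)$, in the norm $\sup_t\|\cdot\|$, from $H\mapsto e_j\int_{-\infty}^t\ip H{e_j}$. Also $\ip{qe_j}{e_j}=O(1/j)$, because $q$ has mean zero.

Hence $(q\mathcal G)^2=O(1/j)$, and $R=\mathcal G(1-q\mathcal G)^{-1}H$ is a solution with $\sup\|R\|\le C\sup\|H\|$. The $C^1$ bound follows from $R_t-R_{xx}=(k^2+q)R+H$, since the $L^2\to C^1$ norm of the heat semigroup is integrable on $(0,\infty)$.
\end{proof}

The next lemma is a smooth version of the Floquet theory of Chow, Lu and Mallet-Paret \cite{CLM95}, with the pointwise bounds that we need.

\begin{lemma}\label{lem:floq}
There are smooth functions $\varphi_j,\psi_j$, $j\ge1$, vanishing at $x=0,1$, such that $e^{-\lambda_jt}g\varphi_j$ solves the linearized equation, $e^{\lambda_jt}g^{-1}\psi_j$ solves its adjoint, and
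\[
|\varphi_j(t)-e_j|_j+|\psi_j(t)-e_j|_j\le C/j,\qquad0\le t\le T .
\]
The families $\{\varphi_j(t)\}$ and $\{\psi_j(t)\}$ are biorthogonal Riesz bases of $L^2$, uniformly for $t\in[0,T]$.
\end{lemma}

\begin{proof}
For $j\ge j_0$, correct $\hat\varphi_j$ by Lemma \ref{lem:inv} to obtain $\varphi_j$. Construct $\psi_j$ in the same way with time reversed. These functions are bounded on $\mathbb R$, and $e^{(\lambda_l-\lambda_j)t}\ip{\varphi_j}{\psi_l}$ is constant. So $\ip{\varphi_j}{\psi_l}=0$ for $j\ne l$, and we can normalize $\psi_j$ by a constant factor $1+O(1/j)$.

Let $Y(t)$ and $Y'(t)$ be the orthogonal complements of $\{\psi_l(t)\}_{l\ge j_0}$ and $\{\varphi_l(t)\}_{l\ge j_0}$. Both are graphs of slope $O(j_0^{-1/2})$ over the span of $e_1,\dots,e_{j_0-1}$. For large $j_0$ they are therefore in duality. The propagator of (\ref{gauge}) maps $Y(s)$ injectively into $Y(t)$, hence onto it, and the adjoint propagator does the same for $Y'$. Transporting a pair of dual bases gives $e^{-\lambda_jt}\varphi_j$ and $e^{\lambda_jt}\psi_j$ for $j<j_0$.

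The operators $\cT(t):e_j\mapsto\varphi_j(t)$ and $\cT'(t):e_j\mapsto\psi_j(t)$ are uniformly bounded Hilbert--Schmidt perturbations of the identity, and $(\cT')^*\cT=1$. So they have uniformly bounded inverses.
\end{proof}

\subsection{The true state}
From now on $n$ is large, and
\[
k=n\pi,\qquad\delta=k^{-20},\qquad\omega=e^{-k^2\tau},\qquad\kappa=\delta k^{-m}\omega^3,\qquad\hat\eta=e^{-k^2t}g\hat\varphi_n .
\]
Positive powers of $\omega$ are eventually smaller than any negative power of $k$.

We seek a solution of (\ref{F}) on $[0,T]$ of the form $w=\delta e^{-k^2t}g(\hat\varphi_n+R)$. It suffices to solve
\[
\cM_nR=-\cM_n\hat\varphi_n+\mathbf 1_{[0,T]}\,(\delta g)^{-1}e^{k^2t}F(w).
\]
On the set $\sup_t\|R\|_{C^1}\le1$, the right side has size and Lipschitz constant $O(\delta k)$ in $L^\infty(I;L^2)$. Lemma \ref{lem:inv} and the contraction principle give a solution with $\sup_t\|R\|_{C^1}\le Ck^{-17}$.

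We set $u^\dagger=u+w(0)$, so that $y^\dagger=y+w$. Then
\begin{align}
\big|(\delta g)^{-1}e^{k^2t}w-e_n\big|_n\le\frac Cn,\qquad
\big\|F(w)-\tfrac12\delta^2Q(\hat\eta)\big\|\le C\delta^2k^{-16}e^{-2k^2t}.
\label{wave}
\end{align}
In particular, all zeros of $w(t)$ in $[0,1]$ are simple. The interior zeros of $w(t_i)$ are points $x_{il}=l/n+O(n^{-2})$, $1\le l<n$.

The next lemma is where the form of the equation enters.

\begin{lemma}\label{lem:resp}
There is a smooth function $\Omega$, vanishing at $x=0,1$, such that
\[
\|\Omega(t)\|_\infty\le Ce^{-2k^2t},\qquad\|\cL\Omega-Q(\hat\eta)\|\le Ck^{3/2-m}e^{-2k^2t},
\]
and $\Omega=k^{-m}e^{-2k^2t}\big(g^2\gamma+O(1/k)\big)$ at the interior zeros of $w(t)$.
\end{lemma}

\begin{proof}
We first work with formal series in $1/k$. Let $\eta$ be $e^{-k^2t}g$ times the full series (\ref{wkb}). The symbol $O(k^s)$ refers to the leading power of $k$, exponential factors being ignored. The operator $\cP_0=\partial_t-\partial_x^2+b\partial_x$ satisfies
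\[
\cP_0(XY)=X\cP_0Y+Y\cP_0X-2X_xY_x .
\]
Moreover $\cP_0\eta=O(1)$, $\cP_0\eta_x=O(k)$ and $\eta_{xx}=-k^2\eta+b\eta_x+O(1)$. We will find a series $\Omega$ with
\begin{align}
\cL\Omega=Q(\eta)+O(k^{1-m}),\qquad
\Omega=\eta\cdot O(k^{-1})+\tfrac12k^{-m-2}\gamma\,\eta_x^2+O(k^{-m-1}).
\label{formal}
\end{align}

\emph{Case I.} For any smooth $s(x,t)$, the identities above give
\begin{align*}
\cL(s\eta^2)&=-2s\eta_x^2+O(k),\\
\cL(s\eta\eta_x)&=2k^2s\,\eta\eta_x-2(sb+s_x)\eta_x^2+2k^2s_x\eta^2+O(k),\\
\cL(s\eta_x^2)&=-2k^4s\,\eta^2+O(k^3).
\end{align*}
Since $Q(\eta)=(A-B_x)\eta^2-2B\eta\eta_x$ and $\gamma=-A-B_x$, we can take
\[
\Omega=-k^{-2}B\eta\eta_x+k^{-2}(Bb+B_x)\eta^2+\tfrac12k^{-4}\gamma\,\eta_x^2 .
\]

\emph{Case II.} Now $a$ and $B$ are constants and $A=0$. With $\cP=\cP_0-a$ we have $\cL\partial_x=\partial_x\cP$. The operator $\partial_x$ is invertible on formal series involving only $e^{\pm\mathrm ikx}$. So $\eta=\vartheta_x$, with $\vartheta=O(1/k)$ and $\cP\vartheta=0$. It follows that $\eta_x=-k^2\vartheta+b\eta+O(1/k)$, and that
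\begin{align*}
\cP(\vartheta^2)&=a\vartheta^2-2\eta^2,\\
\cP(\eta^2)&=-2k^4\vartheta^2+4k^2b\,\vartheta\eta+O(1),\\
\cP(b\vartheta\eta)&=2k^2b\,\vartheta\eta+O(1).
\end{align*}
Hence $Z=\frac12B\vartheta^2+\frac14aBk^{-4}(\eta^2-2b\vartheta\eta)$ satisfies $\cP Z=-B\eta^2+O(k^{-4})$. Take $\Omega=Z_x$. Its only term without a factor $\eta$ is
\[
-\tfrac12aBb\,k^{-4}\vartheta\eta_x=\tfrac12k^{-6}\gamma\,\eta_x^2+O(k^{-5}),
\]
so (\ref{formal}) holds.

Now truncate the series after the power $k^{-40}$. Then (\ref{formal}) holds with $\hat\eta$ in place of $\eta$ and with uniform error bounds. At a zero of $w(t)$ we have
\[
e^{k^2t}\hat\eta=O(k^{-17}),\qquad e^{2k^2t}\hat\eta_x^2=2k^2g^2\big(1+O(1/k)\big),
\]
which gives the stated value of $\Omega$.

It remains to correct the boundary values. By (\ref{formal}), $e^{2k^2t}\Omega$ and its time derivative are $O(k^{-m})$ at $x=0,1$. Subtract $\chi(kx)\Omega(0,t)+\chi(k-kx)\Omega(1,t)$, where $\chi$ is smooth, $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$. This leaves the values at the interior zeros unchanged. It changes $\cL\Omega$ by $O(k^{2-m}e^{-2k^2t})$ on a set of length $2/k$, which is within the stated $L^2$ bound.
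\end{proof}

\subsection{Observations at the zeros}
Define $S_i\varphi=n^{-1/2}(\varphi(x_{il}))_{l<n}\in\mathbb R^{n-1}$. Time-dependent functions are evaluated at $t_i$ when $S_i$ is applied.

\begin{lemma}\label{lem:samp}
For large $n$, the three square matrices with columns
\[
(S_1\psi_j)_{j<n},\qquad(S_2\varphi_j)_{n<j<2n},\qquad(S_3\varphi_j)_{j<n}
\]
are uniformly bounded and have uniformly bounded inverses. Moreover, for any set $\mathcal I$ of $n$ consecutive indices, $\sum_{j\in\mathcal I}(v\cdot S_i\varphi_j)^2\le C|v|^2$.
\end{lemma}

\begin{proof}
Let $S$ denote the same sampling at the points $l/n$. The vectors $Se_j$, $j<n$, are orthonormal, and $Se_{2n-j}=-Se_j$. For $j<2n$ we have $|S_i\varphi_j-Se_j|\le C/j$, and likewise for $\psi_j$. So the second matrix is within $O(n^{-1/2})$ of an orthogonal matrix.

For the third, define an operator on $L^2$ by $\cT_ne_j=\sum_{l<n}(S_3\varphi_j\cdot Se_l)e_l$ for $j<n$, and $\cT_ne_j=e_j$ for $j\ge n$. Fix $j$. By convergence of Riemann sums, the Fourier coefficients and the norm of $\cT_ne_j$ tend to those of $\varphi_j(t_3)$. So $\cT_ne_j\to\varphi_j(t_3)$. Since $\|\cT_ne_j-e_j\|\le C/j$, dominated convergence gives $\cT_n-\cT(t_3)\to0$ in Hilbert--Schmidt norm, and $\cT(t_3)$ is invertible. The first matrix is treated in the same way.

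The large sieve inequality \cite{M78} states that
\[
\sum_{j\in\mathcal I}\Big|\sum_lv_le^{2\pi\mathrm ijs_l}\Big|^2\le(n+\Delta^{-1})|v|^2
\]
when the $s_l$ are $\Delta$-separated modulo $1$. With $s_l=x_{il}/2$ it gives the last claim for $e_j$ in place of $\varphi_j$. The differences $\varphi_j-e_j$ contribute at most $C|v|^2\sum j^{-2}$.
\end{proof}

For $v=(v_2,v_3)\in\mathbb R^{n-1}\times\mathbb R^{n-1}$, define measures $\mu_2,\mu_3$, supported on the zeros of $w(t_2)$ and $w(t_3)$, by $\ip{\mu_i}{g(t_i)\varphi}=v_i\cdot S_i\varphi$. Let $p^v$ be the adjoint solution with these two sources.

\begin{prop}\label{prop:point}
For large $n$ the map $v\mapsto S_1(gp^v)$ is onto $\mathbb R^{n-1}$, and there is $v_*$ such that $p=p^{v_*}$ has the following properties.
\begin{enumerate}
\item[(i)] $p(t_1)=-\rho_*w(t_1)$, where $\rho_*$ is smooth and positive on $[0,1]$.
\item[(ii)] Let $\eta\ne0$ solve $\cL\eta=0$ for $t>t_1$, with $\eta(t_1)\in L^2$ and $S_2\eta=S_3\eta=0$. Then
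\[
\cH_*(\eta):=\int_0^1\rho_*\eta(t_1)^2dx-\int_{t_1}^{t_3}\ip p{Q(\eta)}\,dt>0 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: coordinates.} Put $\hat\mu_i(j)=v_i\cdot S_i\varphi_j$ and $c_j=\hat\mu_2(j)+e^{-\lambda_j\tau}\hat\mu_3(j)$. By Lemma \ref{lem:floq},
\begin{align}
gp^v(t)=\begin{cases}
\sum_je^{-\lambda_j(t_2-t)}c_j\psi_j(t),&t_1\le t<t_2,\\
\sum_je^{-\lambda_j(t_3-t)}\hat\mu_3(j)\psi_j(t),&t_2\le t<t_3.
\end{cases}
\label{pexp}
\end{align}
We claim that $c'=(c_j)_{j<2n,\,j\ne n}$ can be prescribed freely. Use the unknowns $v_2$ and $\omega v_3$, and multiply the equations with $j<n$ by $e^{-(\lambda_n-\lambda_j)\tau}\le1$. The diagonal blocks of the resulting system are the transposes of the last two matrices in Lemma \ref{lem:samp}. The off-diagonal blocks are $O(e^{-n\tau})$. So the system is invertible, and
\begin{align}
|v_2|+\omega|v_3|\le C|c'|,\qquad\sum_{j\in\mathcal I}c_j^2\le C|c'|^2
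\label{vbound}
\end{align}
for every set $\mathcal I\subset[n,\infty)$ of $n$ consecutive indices.

By hypothesis there is $j_*$, independent of $n$, with $\Gamma:=\ip{(g\gamma)(t_2)}{e_{j_*}}\ne0$. Given $\beta=(\beta_j)_{j<n}$ with $|\beta|\le\kappa$, prescribe
\[
c_j=e^{\lambda_j\tau}\beta_j\quad(j<n),\qquad c_{2n-j_*}=-2/\Gamma,
\]
and $c_j=0$ for the other $j$ with $n<j<2n$. Then $|c'|\le C$. The equations with $j>n$, and the first paragraph of the proof of Lemma \ref{lem:samp}, show that
\begin{align}
v_2=(2/\Gamma)Se_{j_*}+O(n^{-1/2}).
\label{v2}
\end{align}

Write $p=p^v$, $\beta_n=\omega c_n$, $\bar\kappa=\kappa+|\beta_n|$ and $\Theta(s)=1+(k^2s)^{-1/4}$. For large $n$ we have $\lambda_{2n-j_*}\ge3.9k^2$. We sum (\ref{pexp}) over blocks of length $n$, using $\sum_{l\ge0}e^{-2l^2k^2s}\le C\Theta(s)^2$, and obtain
\begin{align}
\|p(t)\|\le\begin{cases}
C\bar\kappa\,e^{k^2(t-t_1)}+C\Theta(t_2-t)\,e^{-3.5k^2(t_2-t)},&t_1\le t<t_2,\\
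C\Theta(t_3-t)\,e^{k^2(t-t_2)},&t_2\le t<t_3.
\end{cases}
\label{pbound}
\end{align}
In the second line the modes $j\ge n$ are controlled by $|v_3|\le C/\omega$. For $j<n$ we used that $e^{-\lambda_j\tau}\hat\mu_3(j)=c_j-\hat\mu_2(j)$ is bounded in $\ell^2$. We also have
\begin{align}
gp(t_1)=\sum_{j\le n}\beta_j\psi_j(t_1)+O(\omega^{3.9})\qquad\text{in the norm }|\cdot|_n.
\label{pt1}
\end{align}

\emph{Step 2: the value of $\beta_n$.} Apply (\ref{duh}) with $s=t_1$ to $w-\frac12\delta^2\Omega$. The measures annihilate $w$. By Lemma \ref{lem:resp}, (\ref{vbound}) and (\ref{v2}),
\[
\ip{\mu_2}{\Omega(t_2)}=k^{-m}\omega^4\big(2+o(1)\big),\qquad\ip{\mu_3}{\Omega(t_3)}=O(\omega^5).
\]
So the left side of (\ref{duh}) is $-\delta\omega\kappa(1+o(1))$.

By (\ref{wave}), $w-\frac12\delta^2\Omega=\delta\omega g(\varphi_n+O(1/n))$ at time $t_1$. The first term on the right of (\ref{duh}) is therefore $\delta\omega(\beta_n+o(\bar\kappa))$. By (\ref{wave}), Lemma \ref{lem:resp} and (\ref{pbound}), the integral has absolute value at most
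\[
C\delta^2k^{3/2-m}\int_{t_1}^{t_3}\|p\|e^{-2k^2t}dt\le C\delta^2k^{-1/2-m}(\omega^2\bar\kappa+\omega^4)=o(\delta\omega\bar\kappa).
\]
Hence $\beta_n=-\kappa(1+o(1))$, uniformly for $|\beta|\le\kappa$.

\emph{Step 3: matching the zeros.} Let $\Psi$ be the first matrix in Lemma \ref{lem:samp}. Since $|S_1\psi_n|\le C/n$, (\ref{pt1}) gives $S_1(gp)=\Psi\beta+\mathcal R(\beta)$, where $\mathcal R$ is affine and $|\mathcal R(\beta)|\le C\kappa/n$ for $|\beta|\le\kappa$. The linear part of $\mathcal R$ thus has norm $O(1/n)$. This proves the surjectivity, and gives $\beta$ with $|\beta|\le C\kappa/n$ and $S_1(gp)=0$. Let $v_*$ be the corresponding vector.

For this choice $\sum_{j<n}|\beta_j|=o(\kappa)$. So the functions $-gp(t_1)/\kappa$ and $w(t_1)/(\delta\omega g)$ are both within $o(1)$ of $e_n$ in $|\cdot|_n$, and the first vanishes on the zero set $\mathcal Z$ of the second. Their difference is at most $o(1)\,n\operatorname{dist}(x,\mathcal Z)$, while the second is at least $c\,n\operatorname{dist}(x,\mathcal Z)$ in absolute value. This proves (i), with
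\begin{align}
\rho_*=k^{-m}\omega^2g(t_1)^{-2}\big(1+o(1)\big).
\label{rho}
\end{align}

\emph{Step 4: positivity.} Let $\eta$ be as in (ii). Write $\eta=g\sum_j\xi_je^{-\lambda_j(t-t_1)}\varphi_j$, normalized by $\sum\xi_j^2=1$. For every $v$ the measures annihilate $\eta$, so
\begin{align}
\sum_j\xi_je^{-\lambda_j\tau}c_j=0 .
\label{annih}
\end{align}
Choosing $c'$ to be a coordinate vector and using (\ref{vbound}), we get
\begin{align}
|\xi_j|e^{-\lambda_j\tau}\le C(\omega|\xi_n|+\omega^4),\qquad j<2n .
\label{xi}
\end{align}
In particular $|\xi_j|\le Ce^{-n\tau}(|\xi_n|+\omega^3)$ for $j<n$. Choosing $v=v_*$ in (\ref{annih}) gives $\sum_{j\le n}\xi_j\beta_j=O(\omega^{3.9})$. Since $|\beta_n|\ge\kappa/2$ and $|\beta|\le\kappa$, we conclude that $|\xi_n|\le\omega^{3/4}$ for large $n$.

By (\ref{xi}), $\sum_j\xi_j^2e^{-2\lambda_j\tau}\le Ck\omega^{3.5}$. The sum $\sum_j\xi_j^2e^{-2\lambda_js}$ is decreasing and log-convex in $s$, so
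\[
\|\eta(t)\|^2\le Ck\,e^{-3.5k^2\min\{t-t_1,\tau\}}.
\]
Applying (\ref{smooth}) over a time interval of length $\min\{t-t_1,k^{-2}\}$ gives
\[
\|Q(\eta)\|\le C\|\eta\|^{1/2}\|\eta\|_V^{3/2}\le Ck^3(t-t_1)^{-3/4}e^{-3.5k^2\min\{t-t_1,\tau\}} .
\]
With (\ref{pbound}), this yields
\[
\int_{t_1}^{t_3}|\ip p{Q(\eta)}|\,dt\le Ck^3(\kappa+\omega^{3.5}+\omega^{2.5}).
\]
By (\ref{rho}) the first term of $\cH_*(\eta)$ is at least $ck^{-m}\omega^2$, which is larger when $n$ is large.
\end{proof}

\subsection{Smooth weights and the spurious minimum}
\begin{proof}[Proof of Theorem \ref{thm:non}]
Fix $n$ as in Proposition \ref{prop:point}. Constants may now depend on $n$.

\emph{Step 1: the weights.} Let $\mu_{il}(v)$ be the mass of $\mu_i$ at $x_{il}$, and fix $M>\max|\mu_{il}(v_*)|$. For small $h>0$, let $\chi_{il}^\pm$ be smooth probability densities with compact support in $\{x:|x-x_{il}|<h,\ \pm w(x,t_i)>0\}$. For $v$ near $v_*$ define
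\[
\rho_i=h+\sum_l\frac{(M+\mu_{il}(v))\chi_{il}^++M\chi_{il}^-}{|w(t_i)|}\quad(i=2,3),\qquad\rho_i=h\quad(i\ge4).
\]
These weights are smooth and positive. As $h\to0$, the products $\rho_iw(t_i)$ converge in $H^{-1}$, to $\mu_i$ for $i=2,3$ and to $0$ for $i\ge4$.

Let $p_h$ be the adjoint solution with sources $\rho_iw(t_i)$, $i\ge2$. It is affine in $v$, and $p_h(t_1)\to p^v(t_1)$ in $C^1$. By the surjectivity in Proposition \ref{prop:point}, we can choose $v=v_h\to v_*$ so that $p_h(t_1)$ vanishes at every zero of $w(t_1)$. Then
\begin{align}
\rho_1:=-p_h(t_1)/w(t_1)
\label{rho1}
\end{align}
is smooth and tends uniformly to $\rho_*$. So it is positive for small $h$.

\emph{Step 2: the Hessian.} For solutions of $\cL\eta=0$ on $(t_1,T]$, put
\[
\cH_h(\eta)=\sum_{i=1}^N\int_0^1\rho_i\eta(t_i)^2dx-\int_{t_1}^T\ip{p_h}{Q(\eta)}\,dt .
\]
We claim that $\cH_h(\eta)\ge c_0\|\eta(t_1)\|^2$ for some small $h$ and some $c_0>0$. Otherwise there are $h\to0$ and $\eta_h$ with $\|\eta_h(t_1)\|=1$ and $\limsup\cH_h(\eta_h)\le0$. We may assume that $\eta_h(t_1)\rightharpoonup\eta(t_1)$, so that $\eta_h(t)\to\eta(t)$ in $C^1$ for $t>t_1$. Since
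\[
\|Q(\eta_h)\|\le C(t-t_1)^{-3/4},\qquad\|p_h(t)\|\le C\sum_{t_i>t}(t_i-t)^{-1/2},
\]
the time integral converges to the one in $\cH_*(\eta)$.

For $i=2,3$ we have $\rho_i\ge ch^{-1}\chi_{il}^-$, and this forces $S_2\eta=S_3\eta=0$. Thus
\[
\liminf\cH_h(\eta_h)\ge\cH_*(\eta)+\liminf\int_0^1\rho_*\big(\eta_h(t_1)-\eta(t_1)\big)^2dx .
\]
The right side is positive whether or not $\eta=0$, a contradiction. We fix $h$ as in the claim.

\emph{Step 3: a local minimum of $\Phi$.} Let $u,\tilde u\in\cB_K$, let $y+\tilde w$ be the trajectory of $\tilde u$, and put $d=\|\tilde w(t_1)\|$. By (\ref{duh}) and (\ref{rho1}),
\[
\Phi(\tilde u)-\Phi(u)=\frac12\sum_i\int_0^1\rho_i\tilde w(t_i)^2dx-\int_{t_1}^T\ip{p_h}{F(\tilde w)}\,dt .
\]
On $[t_1,T]$ we have $\|\tilde w\|\le C_Kd$ and $\|\tilde w\|_\infty\le C_Kd^{1/2}$, so $\|F(\tilde w)\|_{-1}\le C_Kd^{3/2}$. Hence $\eta=U(\cdot,t_1)\tilde w(t_1)$ satisfies $\|\tilde w-\eta\|\le C_Kd^{3/2}$.

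The sources of $p_h$ lie in $V$, so $p_h\in L^1(t_1,T;C^1)$. Moving the derivative in $F$ onto $p_h$, we obtain
\[
\Phi(\tilde u)-\Phi(u)=\tfrac12\cH_h(\eta)+O_K(d^{5/2}).
\]
So there is $d_K>0$ such that, when $d\le d_K$, we have $\Phi(\tilde u)-\Phi(u)\ge c_0d^2/4$ and $\|\tilde w(t_i)\|\le C_1d$. The constants $c_0$ and $C_1$ do not depend on $K$.

\emph{Step 4: a local minimum of $J_\eps$.} For admissible data, the noise contributes at most $CDd/\eps$ to $J_\eps(\tilde u)-J_\eps(u)$, with $C$ independent of $K$. Thus, on the weakly compact set $\{\tilde u\in\cB_K:d\le d_K\}$,
\[
J_\eps(\tilde u)-J_\eps(u)\ge\frac{c_0d^2}{8\eps^2}+\frac{\|\tilde u-u_0\|_V^2}{2\sigma^2}-C_2,
\]
where $C_2$ is independent of $K$ and $\eps$. Fix $K$ with $u\in\cB_K$ and $K^2>2\sigma^2C_2$.

A minimizer $u_\eps$ of $J_\eps$ over this set has $\|u_\eps-u_0\|_V<K$ and $d\le C\eps$. For small $\eps$ it is an interior point, and hence a local minimizer in $V$. By backward uniqueness, $u_\eps\to u$ weakly in $V$, and so uniformly. The global minimizer tends to $u^\dagger\ne u$ by Theorem \ref{thm:map}, so $u_\eps$ is not global.
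\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
Suppose that (a), (b) and (c) all fail. In Case II this means that $r'$ and $f''$ are nonzero constants. In either case, by prescribing its value and slope at one point, we can choose an initial state in $V$ for which (\ref{gamma}) is not identically zero.

Since $\gamma\in L^2$ depends continuously on $y(t)\in V$, it remains nonzero for a short time. Moving the time origin slightly forward gives a solution that is smooth up to $t=0$ and satisfies the hypothesis of Theorem \ref{thm:non} for small $\tau$. The resulting experiment has two critical points in a fixed ball for all small $\eps$, so it is not unimodal.
\end{proof}

\end{document}
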